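\documentclass[preprint,11pt,a4paper]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{float}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\J}{{\mathcal{J}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Old}{\mathrm{Old}}
\newcommand{\Live}{\mathrm{Live}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A polynomial-time approximation scheme for on-time profit\\ in fixed-size shops with arbitrary due dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choosing the most profitable set of jobs that a shop can finish on time combines shop scheduling with the Knapsack problem.
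Tong et al.\ \cite{TXZ22} studied this problem for a fixed number of two-stage flowshops with one common due date.
We present a deterministic polynomial-time approximation scheme (PTAS) for the case where every job has its own due date.
It covers flowshops, job shops, open shops and parallel copies of them, provided that the number of machines,
the number of operations per job and the number of distinct release dates are fixed constants.
Every accepted job meets its due date, and no resource augmentation is used.
The scheme rests on a structure theorem: some near-optimal schedule can be packed into containers
of which only a constant number are relevant at any time.
In our general model, none of the three bounds can be dropped unless P $=$ NP.
Moreover, an efficient PTAS for a single two-stage flowshop would imply FPT $=$ W[1].
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

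We consider the problem of deciding which jobs a shop should accept when each job has its own due date.
There are $M$ machines and a set of jobs $\J=\{J_1,\ldots,J_n\}$.
Job $J_j$ has a release date $r_j$, a due date $d_j$, a profit $p_j$ and a list of alternative routes.
A route consists of at most $\mu$ non-preemptive operations with precedence constraints among them.
The profit is earned if one of the routes is processed completely within $[r_j,d_j]$, and the total profit is to be maximized.
The due dates are arbitrary, and the release dates take at most $\nu$ distinct values.
We call this the \emph{$(M,\mu,\nu)$-Shop-Packing} problem.
Already for $\nu=1$, it contains the classic problems of maximizing the weighted number of on-time jobs in a flowshop, a job shop or an open shop.

The special case of $m$ identical two-stage flowshops, no release dates and a common due date is known as $(m,2)$-Flowshop-Packing \cite{CHG21,TXZ22}.
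It models cloud servers that read data from disk and then send it to a client.
In such a system a request may pass through more than two stages, and different clients are promised different delivery times.
It is natural to ask whether near-optimal profit can still be achieved.

An algorithm has \emph{approximation ratio} $\alpha\le 1$ if it always earns at least $\alpha$ times the optimal profit.
A \emph{polynomial-time approximation scheme} (PTAS) attains the ratio $1-\epsilon$ in time polynomial in the input length $|I|$, for every fixed $\epsilon>0$.
It is \emph{efficient} (an EPTAS) if its running time is $f(1/\epsilon)\cdot|I|^{O(1)}$ for a computable function $f$,
and \emph{fully polynomial} (an FPTAS) if $f$ is a polynomial.

For $(1,2)$-Flowshop-Packing, Dawande et al.\ \cite{DGR06} obtained the ratio $1/3-\epsilon$.
Chen et al.\ \cite{CHG21} obtained $1/2-\epsilon$ for fixed $m$ and $1/3-\epsilon$ for arbitrary $m$.
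Tong et al.\ \cite{TXZ22} then proposed a PTAS for fixed $m$ (see Remark \ref{rem_gap}).
Their approach depends on Johnson's rule \cite{Joh54}, which is lost as soon as there are three stages or individual due dates.
In either case it is strongly NP-hard even to decide whether a given job set can be finished on time \cite{GJS76,LRB77}.
With arbitrary due dates, approximation schemes are known for a single machine \cite{Sah76,KK23}.
To the best of our knowledge, none was known even for one two-stage flowshop.

Our main contribution is a deterministic PTAS for $(M,\mu,\nu)$-Shop-Packing for all fixed $M$, $\mu$ and $\nu$ (Theorem \ref{thm_ptas}).
By a known reduction, it yields a randomized $(1-1/e-\epsilon)$-approximation for arbitrarily many, possibly different, shops of fixed size (Corollary \ref{cor_many}).
We complement it with short hardness proofs.
Unless P $=$ NP, there is no PTAS if any one of $M,\mu,\nu$ is part of the input and the other two are suitable constants (Theorem \ref{thm_bounds}).
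Under standard assumptions, $(1,2)$-Flowshop-Packing has neither an EPTAS nor an FPTAS (Theorem \ref{thm_eptas}), which answers two questions of \cite{TXZ22}.
Table \ref{table_results} gives an overview.

\begin{table}[H]
\centering\small
\caption{Maximizing the profit of on-time jobs. Results of this paper are in bold.}\label{table_results}
\begin{tabular}{|p{0.36\textwidth}|p{0.26\textwidth}|p{0.28\textwidth}|}
\hline
Machines & Time constraints & Approximability \\ \hline
One machine & Arbitrary due dates & FPTAS for $\nu=1$ \cite{Sah76}\newline PTAS for fixed $\nu$ \cite{KK23} \\ \hline
Fixed number of two-stage flowshops & Common due date & $1/2-\epsilon$ \cite{CHG21}, PTAS \cite{TXZ22}\newline \textbf{No EPTAS unless FPT $=$ W[1]} \\ \hline
Any shop with fixed $M$ and $\mu$ & Arbitrary due dates, fixed $\nu$ & \textbf{PTAS} \\ \hline
Any number of two-stage flowshops & Common due date & $1/3-\epsilon$ \cite{CHG21} \\ \hline
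Any number of shops, each with fixed $M$ and $\mu$ & Arbitrary due dates, fixed $\nu$ & {\boldmath$1-1/e-\epsilon$} \textbf{(randomized)} \\ \hline
\end{tabular}
\end{table}

Two standard techniques fail for this problem.
Schemes for the makespan stretch time by a factor of $1+\epsilon$, which may make every job late.
Schemes for multidimensional Knapsack guess the most profitable jobs and lose one job per constraint of a linear program,
but here every due date brings new constraints.

Our first idea is to pay for time with profit.
We cut an optimal schedule into segments and delete a cheap set of them,
chosen so that \emph{every} sufficiently long prefix loses several of its longest segments.
The time gained suffices to pack all short segments into single-machine intervals called containers.
A long segment cannot be treated in this way.
However, it will be covered by a constant number of operations.
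Each of these blocks a machine while it runs, so we can use induction on the number of machines.

The operations of one job may still lie in containers that are far apart, and this would defeat a dynamic program.
Our second idea is to spend part of the gained time on small buffers and to postpone operations into them.
Afterwards, at any time $t$, only a constant number of the containers that have started hold a job due at $t$ or later.
A dynamic program that scans the jobs in order of due date then has to remember only these containers.

\paragraph{Organization}
Section \ref{sec_related} discusses earlier work, and Section \ref{sec_prelim} fixes the model and defines container schedules.
Section \ref{sec_structure} proves the structure theorem, from which Section \ref{sec_ptas} derives the PTAS.
The hardness results are in Section \ref{sec_hardness}, and Section \ref{sec_conclusion} lists open questions.

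\section{Related Work}\label{sec_related}

Shop-Packing is closely related to three classic problems.

\paragraph*{The Throughput Maximization problem}
Here each job is a single operation.
On one machine without release dates, the problem has a pseudo-polynomial algorithm \cite{LM69} and an FPTAS \cite{Sah76}.
Karakostas and Kolliopoulos \cite{KK23} gave a PTAS for one machine with a constant number of distinct release dates or due dates.
This is the case $M=\mu=1$ of Theorem \ref{thm_ptas}.
For unrestricted time windows and unit profits, the approximation ratio has recently been improved to $3/4-\epsilon$ \cite{AGTW26} and then to $11/12-\epsilon$ \cite{CKK26}.

\paragraph*{The Shop Scheduling problem}
For a fixed number of machines, the makespan admits a PTAS in flowshops \cite{Hal98}, in open shops \cite{SW98},
in job shops with a bounded number of operations per job \cite{JSS03}, and in parallel flowshops \cite{TMG18}.
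Our Lemma \ref{lem_stretch} is a variant of the structural argument behind these schemes and of the pipelining method surveyed in \cite{Sev94}.
We prove it in the form that we need.
For the weighted number of late jobs, J\'ozefowska et al.\ \cite{JJK94} studied the complexity of two-machine shops with a common due date.
With arbitrary due dates, the \emph{minimization} version admits no finite ratio in a two-stage flowshop unless P $=$ NP,
since it is NP-hard to decide whether its optimum is zero \cite{LRB77}.

\paragraph*{The Multidimensional Knapsack problem}
This is the case of a common time window and no precedence constraints.
It has a PTAS in fixed dimension \cite{FC84}, but no EPTAS in two dimensions unless FPT $=$ W[1] \cite{KS10}.
Theorem \ref{thm_eptas} adapts the latter proof.
Containers are a standard device in geometric knapsack problems, where their total number is usually a constant \cite{GGH21}.
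Our schedules may use an unbounded number of them.
We also use Baker's shifting technique \cite{Bak94},
and our rule for deleting segments is a simple polychromatic coloring of the kind studied in \cite{ACC13}.

\begin{remark}\label{rem_gap}\normalfont
We do not rely on the analysis in \cite{TXZ22}, whose arXiv version has a gap:
its linear program imposes the makespan constraint only at the guessed critical job.
Take one flowshop, due date $1$, unit profits, $h+1$ jobs with workloads $(0,1/h)$ and $h+1$ jobs with workloads $(1/h,0)$.
The optimum is $2h$.
For every guess, all jobs of one type have coefficient zero in the constraint, so all of them are selected and the candidate is infeasible.
Only the enumerated sets of constant size remain.
The existence of a PTAS for fixed $m$, as claimed in \cite{TXZ22}, does follow from Theorem \ref{thm_ptas}.
\end{remark}

\section{Preliminary}\label{sec_prelim}

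We write $[n]=\{1,\ldots,n\}$. A \emph{power of two} may have any integer exponent.

\begin{definition}[The $(M,\mu,\nu)$-Shop-Packing problem]\label{def_problem}
There are $M$ machines and $n$ jobs.
Job $J_j$ has non-negative integer dates $r_j\le d_j$, a rational profit $p_j\ge0$ and an explicit list of routes.
The $r_j$ take at most $\nu$ distinct values.
A route is a set of at most $\mu$ operations with a strict partial order $\prec$.
Each operation $o$ has a machine and a positive integer length $\ell(o)$.
A schedule selects some jobs and one route for each of them, and runs each operation of that route without interruption within $[r_j,d_j]$.
Operations on the same machine must not overlap, and if $o\prec o'$, then $o$ must end no later than $o'$ starts.
The goal is to maximize the total profit of the selected jobs.
\end{definition}

All numbers are encoded in binary.\footnote{Operations of length zero are omitted.
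If they are instead required to visit their machine, multiply all lengths and dates by $n\mu+1$, give these operations length $1$, and add $n\mu$ to every due date.
This preserves the feasible job sets, because for fixed machine orders the earliest completion times are lengths of paths with at most $n\mu$ operations.}
Let $\OPT$ be the optimal profit and let $d_{\max}=\max_j d_j$.
For $m$ parallel $k$-stage flowshops we have $M=mk$ and $\mu=k$, with one route per flowshop; the job order may differ between stages.
For an open shop we list one route for each order of the operations.
We number the operations of every route along a linear extension of $\prec$, and call the number of an operation its \emph{rank}.

\paragraph{Constants}
Fix $\epsilon\in(0,1)$ and set
\[
q=\lceil (3M+1)\mu/\epsilon\rceil,\qquad Q=8q .
\]
Let $\eta$ be the largest power of two with $4Q(\mu+2)\eta\le1$, and let $D$ be the least integer with $2^D\ge 4Q/\eta$. Set
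\[
R=3\mu/\eta,\qquad \zeta=\frac{\eta}{6(R+\mu)(RM\mu^2+1)} .
\]
Let $K_0$ be the least integer with $\sum_{i\in[K_0]}1/i>M/\zeta$,
and let $G$ be the least power of two with $G\ge 12K_0(R+\mu)/\eta$.
All these numbers depend only on $M$, $\mu$ and $\epsilon$.

\paragraph{Simple numbers}
An \emph{atom} is an operation length of the input, a release date of the input, or a power of two that is at least $1/G$.
A number is \emph{$C$-simple} if it is a sum of at most $C$ atoms, with repetitions allowed.
In particular, $0$ is $0$-simple.
For constant $C$, there are only $|I|^{O(C)}$ such numbers in $[0,d_{\max}]$.

\begin{definition}[Container schedule]\label{def_container}
A container is a machine together with an interval $[x,y]$, where $x<y$.
A container schedule for a set of operations assigns each operation to a container on its machine, such that the containers used satisfy the following conditions.
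\begin{enumerate}[label={\upshape(C\arabic*)},nosep,leftmargin=3em]
\item Containers on the same machine have disjoint interiors.
\item A container $[x,y]$ holds either a single operation of length at most $y-x$, or operations of total length at most $(1-\frac1{2G})(y-x)$.
\item If $o\prec o'$, then the container of $o$ ends no later than the container of $o'$ starts.
\item The container of every operation of $J_j$ lies in $[r_j,d_j]$.
\end{enumerate}
A container is \emph{open} at time $t$ if it starts at or before $t$ and holds an operation of a job $J_j$ with $d_j\ge t$.
The \emph{width} of the container schedule is the largest number of containers that are open at the same time.
\end{definition}

Empty containers are always discarded.
Removing operations preserves (C1)--(C4) and does not increase the width.
Note that a container may stay open long after it ends.

\section{Near-optimal container schedules of constant width}\label{sec_structure}

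In this section we transform an optimal schedule into a container schedule of constant width whose endpoints are simple numbers.
The transformation is used only in the analysis.

We delete individual operations rather than whole jobs, and give every operation of $J_j$ the \emph{weight} $p_j$.
A \emph{piece} of integer length $T$ is a set of operations, taken from at most one route per job, that are scheduled within $[0,T]$ at integer start times.
They must respect the machine constraints, the order $\prec$ and the due dates.
A piece may contain only part of a route.
It comes with its own due dates, one real number per job, and its release dates are $0$ unless stated otherwise.
An operation \emph{crosses} a time $t$ if $t$ lies in the interior of its processing interval.

\begin{definition}
A $(\delta,W,C)$-compression of a piece of length $T$ consists of a $C$-simple number $T'\le T$ and a container schedule within $[0,T']$ for a subset of the operations.
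The omitted operations carry at most a $\delta$ fraction of the weight of the piece, the width is at most $W$, and all container endpoints are $C$-simple.
\end{definition}

For $f=0,1,\ldots,M$ we will prove the following statement.
\begin{quote}
$H(f)$: There are constants $W_f$ and $C_f$, depending only on $M$, $\mu$ and $\epsilon$,
such that every piece using at most $f$ machines has a $(3f/q,W_f,C_f)$-compression.
\end{quote}
Statement $H(0)$ holds with $T'=W_0=C_0=0$. The induction step needs two lemmas.

\subsection{Packing a piece with extra time}

The first lemma ignores due dates and makes the piece slightly longer.

\begin{lemma}\label{lem_stretch}
Let $\lambda\ge1$ be a power of two.
All operations of a piece of length $L\le\lambda$ can be assigned to containers that satisfy {\upshape(C1)--(C3)} and lie in $[0,L']$, where $L'\le L+\eta\lambda$.
There are at most $2GM$ containers, and their endpoints and $L'$ are $2G$-simple.
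\end{lemma}

\begin{proof}
Let $\ell_i$ be the length of the $i$-th longest operation, or $0$ if there is none.
Since $\sum_i\ell_i\le M\lambda$, the choice of $K_0$ gives some $K\in[K_0]$ with $\ell_K\le\theta$, where $\theta=\zeta\lambda/K$.
Call the $K-1$ longest operations \emph{big} and the others \emph{small}.
The endpoints of the big operations cut $[0,L)$ into fewer than $2K$ half-open \emph{gaps}.
We assign each small operation to the gap in which it starts.

Consider a gap of length $g$.
On each machine, its small operations have total length at most $g+\theta$.
Describe the small operations of $J_j$ in this gap by a vector $v_j\in[0,\theta]^{M\mu}$ of lengths, with one coordinate for each pair of a machine and a rank.
Let $V=\sum_j v_j$. The system
\[
\sum_{i\in[R]}x_{ji}=1\quad (j\in[n]),\qquad \sum_{j\in[n]}x_{ji}v_j\le V/R\quad (i\in[R]),\qquad x\ge0
\]
is satisfied by $x_{ji}=1/R$.
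A vertex of this polytope has at most $n+RM\mu$ positive variables, so it splits at most $RM\mu$ jobs.
Assigning the split jobs arbitrarily, we obtain $R$ groups of jobs whose sums exceed $V/R$ by at most $RM\mu\theta$ in every coordinate.

Replace the gap by $R+\mu-1$ consecutive \emph{rounds}.
An operation of rank $h$ from group $i$ goes to round $i+h-1$.
For each rank, a round receives operations from at most one group.
Hence its load on any machine is at most
\[
(g+\theta)/R+RM\mu^2\theta\;\le\; g/R+(RM\mu^2+1)\theta .
\]
Put $\gamma=\lambda/G$.
The length of each round is the least multiple of $\gamma$ that is at least $g/R+(RM\mu^2+1)\theta+\gamma$.
The operations of one round on one machine form a container.
A big operation receives its own container, which spans all rounds of the gaps that it covered.
It fits there because no gap has become shorter. The new total length satisfies
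\[
L'\le L+\frac{\mu L}{R}+2K(R+\mu)\bigl((RM\mu^2+1)\theta+2\gamma\bigr)
\le L+\Bigl(\frac\eta3+\frac\eta3+\frac\eta3\Bigr)\lambda\le 2G\gamma .
\]
All endpoints are multiples of the atom $\gamma$, which gives the last sentence of the lemma.

Condition (C1) holds because no small operation starts in a gap where its machine runs a big one.
A container of small operations has length at most $2G\gamma$ and free room at least $\gamma$, so (C2) holds.
Finally, let $o\prec o'$.
If both are small and start in the same gap, then $o'$ has the larger rank and goes to a later round.
Otherwise all gaps associated with $o$ precede all gaps associated with $o'$.
This proves (C3).
\end{proof}

\subsection{Packing a piece without extra time}

The second lemma moves operations only to the left and calls the induction hypothesis.

\begin{lemma}\label{lem_frame}
Assume $H(g)$.
Consider a piece of length $T$ and a set $P\subseteq[0,T]$ of integers that contains $0$ and $T$.
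Suppose that for any two consecutive points $z<z'$ of $P$, the operations whose intervals are proper subsets of $[z,z']$ use at most $g$ machines.
Then, with $N=(2M+1)^q|P|$, the piece has a
\[
\bigl((3g+1)/q,\;N(W_g+M),\;N(C_g+1)\bigr)\text{-compression}.
\]
If the piece respects the release dates of the input and these belong to $P$, then the compression can be chosen to respect them too.
\end{lemma}

\begin{proof}
Let $P_0=P$.
For $h=1,\ldots,q$, let $A_h$ consist of the operations outside $A_1\cup\dots\cup A_{h-1}$ that cross a point of $P_{h-1}$,
and obtain $P_h$ by adding their endpoints to $P_{h-1}$.
At most $M$ operations cross any point, so $|P_h|\le(2M+1)|P_{h-1}|$.
The sets $A_h$ are disjoint, so one of them carries at most a $1/q$ fraction of the weight.
Delete this set $A_h$, and let $0=z_0<\dots<z_k=T$ be the points of $P_{h-1}$. We have $k<N$.

Call a surviving operation \emph{pinned} if both of its endpoints are among the $z_i$.
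A surviving operation that crosses some $z_i$ belongs to $A_1\cup\dots\cup A_{h-1}$ and is therefore pinned.
So the interval of every unpinned operation is a proper subset of some gap $[z_{i-1},z_i]$.
By hypothesis, the unpinned operations of one gap use at most $g$ machines.

We now move each point $z_i$ to a position $x_i\le z_i$, starting with $x_0=0$.
Given $x_{i-1}$, take the unpinned operations of the $i$-th gap.
Subtract $z_{i-1}$ from their start times and $x_{i-1}$ from their due dates.
Since $x_{i-1}\le z_{i-1}$, the result is a piece.
By $H(g)$ it has a compression of some length $T_i\le z_i-z_{i-1}$, which we translate to $[x_{i-1},x_{i-1}+T_i]$.
The translated containers respect the due dates of the given piece and have width at most $W_g$ with respect to them.
Let $x_i$ be the largest of the following numbers:
\begin{itemize}[nosep]
\item $x_{i-1}+T_i$;
\item $x_a+\ell(o)$, for every pinned operation $o$ with interval $[z_a,z_i]$;
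\item $z_i$, if it is a release date that has to be respected.
\end{itemize}
Each of them is at most $z_i$.
A pinned operation with interval $[z_a,z_i]$ receives its own container $[x_a,x_i]$, and we set $T'=x_k$.

The points keep their order, and the machine of a pinned operation is not used in the gaps that this operation spans.
This gives (C1), and (C2) holds by construction.
If $o\prec o'$ are not both unpinned operations of the same gap, then some $z_i$ separates them, and $x_i$ separates their containers.
This gives (C3).
Pinned operations meet their due dates because $x_i\le z_i$.
An operation with release date $z_a$ starts at or after $z_a$, so its container starts at or after $x_a=z_a$.
This gives (C4).

The lost fraction of the weight is at most $1/q+3g/q$.
There are at most $kM$ pinned operations, so the width is at most $k(W_g+M)$.
By induction on $i$, the number $x_i$ and all endpoints in the $i$-th gap are $i(C_g+1)$-simple.
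\end{proof}

\subsection{The induction step}

\begin{lemma}\label{lem_induction}
For every $f\in[M]$, statement $H(f-1)$ implies $H(f)$.
\end{lemma}

\begin{proof}
Consider a non-empty piece of length $T$ and weight $w$ that uses at most $f$ machines.
Removing the periods in which all machines are idle only moves operations to the left.
We may therefore assume that the operations cover $[0,T]$.

\medskip\noindent\emph{Step 1: Blocks.}
Let $t_0=0$.
While $t_i<T$, let $t_{i+1}$ be the latest completion time of an operation that starts at or before $t_i$; then $t_{i+1}>t_i$.
An operation that crosses $t_i$ ends by $t_{i+1}$, so it crosses at most one of these points.
Hence there is a residue class modulo $q$ such that the operations crossing points $t_i$ with $i$ in this class have weight at most $w/q$.
Delete these operations and cut $[0,T]$ at these points.
We call the resulting intervals \emph{blocks}.
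Every surviving operation lies within one block.

Before the deletion, some operation ran throughout $[t_i,t_{i+1}]$.
Its machine processes no operation whose interval is a proper subset of $[t_i,t_{i+1}]$.
Thus every block satisfies the hypothesis of Lemma \ref{lem_frame} with $g=f-1$, where $P$ consists of the at most $q+1$ points $t_i$ in the block.

\medskip\noindent\emph{Step 2: Segments.}
From left to right, we group consecutive blocks into \emph{segments} $1,\ldots,s$.
Segment $b$ has length $L_b$ and starts at $u_b=\sum_{a<b}L_a$.
Suppose that segments $1,\ldots,b-1$ have been formed.
Let $\Top(b)$ consist of the $Q$ longest of them, with ties broken in favor of smaller indices, or of all of them if $b\le Q$.
Let $\Low(b)=[b-1]\setminus\Top(b)$.
For $b\le Q$ put $\rho_b=\lambda_b=0$.
For $b>Q$ let $\rho_b=\min_{a\in\Top(b)}L_a$, and let $\lambda_b$ be the power of two with
\[
2\rho_b\le\lambda_b<4\rho_b .
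\]
If the next block is longer than $\lambda_b$, it forms segment $b$ alone, and this segment is called \emph{long}.
Otherwise segment $b$ consists of as many of the next blocks as possible subject to $L_b\le\lambda_b$, and it is called \emph{short}.

The numbers $\rho_b$ and $\lambda_b$ are non-decreasing. We claim that
\begin{equation}\label{eq_double}
\lambda_{b+2Q}\ge2\lambda_b\quad\text{whenever } b+2Q\le s .
\end{equation}
This is trivial if $\lambda_b=0$.
Otherwise, note that $L_a+L_{a+1}>\lambda_a$ for all $a<s$, by construction.
So at least $Q$ of the segments $b,\ldots,b+2Q-1$ are longer than $\lambda_b/2$.
It follows that $\lambda_{b+2Q}\ge2\rho_{b+2Q}>\lambda_b$, and both $\lambda_{b+2Q}$ and $\lambda_b$ are powers of two.
This proves (\ref{eq_double}). Summing a geometric series gives
\begin{equation}\label{eq_sum}
\sum_{a\le b}\lambda_a\le4Q\lambda_b .
\end{equation}
We have $\Low(b)\subseteq\Low(b+1)$.
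The difference is empty for $b\le Q$, and otherwise it is a single segment of length at most $\rho_b\le\lambda_b/2$. Therefore
\begin{equation}\label{eq_low}
\sum_{a\in\Low(b)}L_a\le2Q\lambda_b .
\end{equation}

\medskip\noindent\emph{Step 3: Gaining time.}
We use $Q$ colors. For $b\le Q$, segment $b$ gets color $b$.
If a later segment $b$ belongs to $\Top(b+1)$, it displaces exactly one member of $\Top(b)$ and takes its color.
Otherwise it stays uncolored.
Then $\Top(b)$ contains all $Q$ colors for every $b>Q$.
Choose the eight colors whose segments have the least total weight, and delete all operations in these segments.
The loss is at most $8w/Q=w/q$.
The deleted segments keep their indices and their lengths $L_b$. For every $b$,
\begin{equation}\label{eq_gain}
\sum_{a<b,\ a\text{ deleted}}L_a\;\ge\;8\rho_b\;\ge\;2\lambda_b .
\end{equation}

\medskip\noindent\emph{Step 4: The new layout.}
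Let $\beta_b=\eta\lambda_b$.
For $b=1,\ldots,s$ in turn, we create a \emph{buffer} $[y_b-\mu\beta_b,\,y_b]$, which is empty for now, followed by a \emph{body} $[y_b,\,y_b+L'_b]$.
For $b\le Q$ let $y_b=\sum_{a<b}L'_a$. For $b>Q$ let
\begin{equation}\label{eq_start}
y_b=\sum_{a\in\Top(b)}L'_a+k_b\beta_b ,
\end{equation}
where $k_b$ is the least integer for which $y_b\ge y_{b-1}+L'_{b-1}+\mu\beta_b$.
We will ensure that $L'_a=0$ for deleted segments and $L'_a\le L_a+\beta_a$ for all others.
Assuming this for $a<b$, we obtain from (\ref{eq_sum}), (\ref{eq_gain}) and the choice of $\eta$ that
\begin{equation}\label{eq_slack}
y_b+\beta_b\;\le\;u_b-2\lambda_b+(\mu+2)\sum_{a\le b}\beta_a\;\le\;u_b-\lambda_b .
\end{equation}
Body $b$ is now filled as follows.
\begin{itemize}
\item If segment $b$ is deleted, set $L'_b=0$.
\item If it is short and not deleted, apply Lemma \ref{lem_stretch} with $\lambda=\lambda_b$ and translate the result to start at $y_b$.
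Then $L'_b\le L_b+\beta_b\le\lambda_b+\beta_b$.
By (\ref{eq_slack}), the body ends no later than the time $u_b$ at which the segment originally started, so all due dates are met.
\item If it is long and not deleted, it is a single block.
Subtract $u_b$ from its start times and $y_b$ from its due dates.
This gives a piece, since $y_b\le u_b$.
Apply Lemma \ref{lem_frame} as in Step 1, and translate the compression, of length $L'_b\le L_b$, to start at $y_b$.
\end{itemize}
The long segments lose weight at most $(3f-2)w/q$ in total.
Together with Steps 1 and 3, the loss is at most $3fw/q$, and nothing more will be deleted.
The bodies appear in the order of the segments, so together they form a container schedule.
It lies in $[0,T']$, where $T'=y_s+L'_s\le u_s+L_s=T$ by (\ref{eq_slack}).

Put $N=(2M+1)^q(q+1)$ and
\[
W'=\max\{2GM,\;N(W_{f-1}+M)\},\qquad C'=\max\{2G,\;N(C_{f-1}+1)\}.
\]
Each body on its own has width at most $W'$.
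Its length, and its container endpoints measured from $y_b$, are $C'$-simple.
For $b>Q$ we have $k_b\ge\mu$, because $y_{b-1}+L'_{b-1}\ge\sum_{a<b}L'_a$. By (\ref{eq_sum}) and (\ref{eq_low}),
\[
k_b\beta_b\le\sum_{a\in\Low(b)}L_a+(\mu+2)\sum_{a\le b}\beta_a\le(2Q+1)\lambda_b ,
\]
so $k_b\le(2Q+1)/\eta$. Moreover, $\beta_b$ is an atom.
It follows from (\ref{eq_start}) that $T'$, all container endpoints, and all points $y_b-i\beta_b$ with $i\in\{0,\ldots,\mu\}$ are $C_f$-simple for
\[
C_f=(Q+1)C'+(2Q+1)/\eta .
\]

\medskip\noindent\emph{Step 5: Postponing operations.}
It remains to make the width constant. Define
\[
\Old(b)=\Low(b-2QD),\qquad \Live(b)=[b]\setminus\Old(b),
\]
where $\Old(b)=\emptyset$ for $b\le2QD$.
The sets $\Old(b)$ grow with $b$.
Also, $b\in\Live(b)$ and $|\Live(b)|\le\Lambda$, where $\Lambda=2QD+Q+1$.
By (\ref{eq_double}), (\ref{eq_low}) and the choice of $D$,
\begin{equation}\label{eq_old}
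\sum_{a\in\Old(b)}L_a\le2Q\cdot2^{-D}\lambda_b\le\beta_b/2 .
\end{equation}
Divide buffer $b$ into $\mu$ rounds of length $\beta_b$.
An operation of rank $h$ that is moved to this buffer is placed in round $h$, and the operations of one round on one machine form a container.
Buffer $b$ will receive operations only from segments in $\Old(b)$.
The operations of segment $a$ on one machine have total length at most $L_a$.
So by (\ref{eq_old}), every buffer container will be at most half full, and (C1) and (C2) will hold.

We treat each job $J_j$ with surviving operations separately.
Let $b_0$ be the largest index with $y_{b_0}\le d_j$.
Let $a_1>a_2>\cdots$ be the at most $\mu$ bodies that contain operations of $J_j$; then $a_1\le b_0$.
We maintain an \emph{anchor} $b$, initially $b_0$, and process $a_1,a_2,\ldots$ in this order.
\begin{itemize}[nosep]
\item If $a_i\in\Old(b)$, move all operations of $J_j$ in body $a_i$ to buffer $b$.
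\item Otherwise $a_i\in\Live(b)$. Leave these operations in place and make $a_i$ the new anchor.
\end{itemize}
Every buffer used by $J_j$ ends by $y_{b_0}\le d_j$, so (C4) is preserved.
For (C3), let $b$ be the anchor just after $a_i$ has been processed.
The operations from body $a_i$ are now in buffer $b$ or in body $b$.
Those from body $a_{i+1}$ either go to buffer $b$ or stay in body $a_{i+1}$, which precedes buffer $b$ because $a_{i+1}<a_i\le b$.
So operations from different bodies keep their order unless they meet in one buffer.
Within a buffer the ranks enforce (C3), and within a body the remaining operations have not moved.

\medskip\noindent\emph{Step 6: The width.}
No container is open before time $0$.
Fix $t\ge0$, and let $e$ be the largest index with $y_e\le t$.
A container that starts at or before $t$ lies in buffer $e+1$, or in a buffer or body of index at most $e$. Define
\[
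X_0=\{e\},\qquad X_{i+1}=\bigcup_{b\in X_i}\Live(b).
\]
These sets are nested, and $|X_\mu|\le\Lambda^\mu$.

Let $J_j$ be a job with $d_j\ge t$ that has surviving operations, and let $b_0\ge b_1\ge\dots\ge b_h$ be its successive anchors.
Then $h\le\mu$, $b_0\ge e$ and $b_{i}\in\Live(b_{i-1})$ for all $i\in[h]$.
We show by induction on $i$ that $b_i\le e$ implies $b_i\in X_i$.
For $i=0$, it implies $b_0=e$.
If $i\ge1$ and $b_{i-1}\le e$, the claim follows from $b_{i-1}\in X_{i-1}$.
If $b_{i-1}>e$, then $\Old(e)\subseteq\Old(b_{i-1})$, and so $b_i\in\Live(b_{i-1})\cap[e]\subseteq\Live(e)\subseteq X_i$.

Every operation of $J_j$ lies in the buffer or the body of one of its anchors.
Hence every container that is open at $t$ lies in buffer $e+1$, or in a buffer or body with index in $X_\mu$.
A buffer has at most $\mu M$ containers, and a body has at most $W'$ containers open at $t$.
The width is therefore at most
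\[
W_f=\mu M+\Lambda^\mu(\mu M+W').\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_structure}
There are constants $W$ and $C$, computable from $M,\mu,\nu$ and $\epsilon$, with the following property.
Every instance of $(M,\mu,\nu)$-Shop-Packing has a set of jobs of profit at least $(1-\epsilon)\OPT$, with one route for each job,
whose operations admit a container schedule of width at most $W$ with $C$-simple endpoints.
For fixed $M,\mu,\nu$, both $W$ and $C$ are $2^{O(1/\epsilon^3)}$.
\end{theorem}

\begin{proof}
Rounding all start times down keeps an optimal schedule feasible, so we may regard it as a piece of length $d_{\max}$.
Its weight is at most $\mu\cdot\OPT$.
By Lemma \ref{lem_induction}, $H(M)$ holds.
Apply Lemma \ref{lem_frame} with $g=M$, where $P$ consists of $0$, $d_{\max}$ and the release dates.
Then $|P|\le\nu+2$, and the omitted operations have weight at most $(3M+1)\mu\cdot\OPT/q\le\epsilon\cdot\OPT$.
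Remove every job that has lost an operation.
The total profit of these jobs is at most the omitted weight.

For fixed $M,\mu,\nu$, the numbers $Q$, $1/\eta$ and $R$ are $O(q)$.
Hence $1/\zeta=O(q^3)$ and $G=2^{O(q^3)}$.
The recurrences for $W_f$ and $C_f$ now give the stated bound.
\end{proof}

\section{PTAS for the $(M,\mu,\nu)$-Shop-Packing problem}\label{sec_ptas}

We now search for the schedule of Theorem \ref{thm_structure} by dynamic programming.
Sort the jobs so that $d_1\le\dots\le d_n$, and put $d_0=-1$.
A \emph{candidate} is a container whose endpoints are $C$-simple numbers in $[0,d_{\max}]$.
Let $Z=2Gn\mu$.
The \emph{size} of an operation $o$ in a container $[x,y]$ is the integer $\lceil Z\ell(o)/(y-x)\rceil$.

\begin{lemma}\label{lem_round}
Operations of total size at most $Z$ fit into their container.
Conversely, in a container schedule that uses at most one route per job, every container holds total size at most $Z$.
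\end{lemma}

\begin{proof}
The first claim holds because sizes are rounded up.
For the second, we use (C2).
A single operation of length at most $y-x$ has size at most $Z$.
In the other case the container holds at most $n\mu$ operations, whose total size is at most $(1-\frac1{2G})Z+n\mu=Z$.
\end{proof}

A \emph{state} is a set of at most $W$ candidates that satisfy (C1), each with a counter in $\{0,\ldots,Z\}$.
A \emph{$j$-transition} changes a state in three stages, and the outcome of each stage must again be a state.
\begin{enumerate}[nosep]
\item Drop any subset of the containers that end at or before $d_{j-1}$.
\item Add any set of new candidates that start in $(d_{j-1},d_j]$, with counters $0$.
\item Either reject $J_j$ and gain $0$, or accept it and gain $p_j$.
To accept it, choose a route and assign its operations to current containers on their machines, subject to (C3) and (C4).
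Then add the sizes of these operations to the counters.
\end{enumerate}
Algorithm \ref{alg_ptas} computes a sequence of transitions of maximum total gain.

\medskip
\begin{algorithm}[H]
\caption{PTAS for $(M,\mu,\nu)$-Shop-Packing}\label{alg_ptas}
\textbf{Input}: a constant $\epsilon\in(0,1)$ and an instance with $d_1\le\dots\le d_n$\;
\textbf{Output}: a feasible schedule of profit at least $(1-\epsilon)\OPT$\;
Compute $W$, $C$ and $Z$, and list all candidates and all states\;
Set $F_j(\sigma)\leftarrow-\infty$ for all $j$ and all states $\sigma$, and then $F_0(\emptyset)\leftarrow0$\;
\For{$j=1,\ldots,n$}{
  \For{every $j$-transition from a state $\sigma$ to a state $\sigma'$, with gain $\pi$}{
    \If{$F_{j-1}(\sigma)+\pi>F_j(\sigma')$}{
      $F_j(\sigma')\leftarrow F_{j-1}(\sigma)+\pi$, and record the transition\;
    }
  }
}
Trace back the transitions from a state that maximizes $F_n$\;
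In every container, run the assigned operations consecutively from its start\;
\Return the resulting schedule
\end{algorithm}
\medskip

\begin{theorem}\label{thm_ptas}
For all fixed $M,\mu,\nu$, Algorithm \ref{alg_ptas} is a PTAS for the $(M,\mu,\nu)$-Shop-Packing problem, with running time $|I|^{2^{O(1/\epsilon^3)}}$.
There is also a PTAS when the release dates are arbitrary and the due dates take at most $\nu$ distinct values.
\end{theorem}

\begin{proof}
\emph{Feasibility.}
A container added in the $j$-transition starts after $d_{j-1}$, whereas every container dropped so far ends by $d_{j-1}$.
It does not overlap a current container on its machine either, by the definition of a state.
So all containers ever added satisfy (C1).
By Lemma \ref{lem_round}, the operations fit into their containers.
Conditions (C3) and (C4) enforce the precedence constraints and the time windows.

\emph{Profit.}
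Take the container schedule of Theorem \ref{thm_structure}.
Let $S_j$ be the set of its containers that are open at $d_j$. Then $S_0=\emptyset$ and $|S_j|\le W$.
A container in $S_{j-1}\setminus S_j$ holds only jobs with due dates smaller than $d_j$, so it ends by $d_{j-1}$.
A container in $S_j\setminus S_{j-1}$ holds a job with due date at least $d_j\ge d_{j-1}$, so it must start in $(d_{j-1},d_j]$.
If $J_j$ is selected, all its operations lie in containers of $S_j$.
By Lemma \ref{lem_round}, no counter exceeds $Z$.
Thus $S_0,\ldots,S_n$ describe a valid sequence of transitions with total gain at least $(1-\epsilon)\OPT$.

\emph{Running time.}
There are $|I|^{O(C)}$ candidates and hence $|I|^{O(CW)}$ states.
The first two stages of a transition are determined by a pair of states.
The third stage offers at most $W^\mu$ choices per route, in addition to rejection.
The total time is $|I|^{O(CW)}$.

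For the last claim, replace each window $[r_j,d_j]$ by $[d_{\max}-d_j,\,d_{\max}-r_j]$ and reverse $\prec$.
\end{proof}

To handle arbitrarily many shops, we use a result of Fleischer et al.\ \cite{FGMS11}, in the same way as single machines are combined in \cite{KK23}.
In their Separable Assignment problem, each bin has a downward-closed family of feasible item sets,
and one seeks disjoint feasible sets, one per bin, of maximum total value.
Suppose that a maximum-value feasible set for a single bin can be approximated within ratio $\alpha$ in polynomial time, for arbitrary non-negative item values.
Then for every fixed $\delta>0$, a randomized polynomial-time algorithm achieves the expected ratio $(1-1/e)\alpha-\delta$.
Taking the shops as bins and applying Theorem \ref{thm_ptas} gives the following.

\begin{corollary}\label{cor_many}
Fix $M,\mu,\nu$ and $\epsilon>0$.
Suppose that the machines form any number of shops with at most $M$ machines each, and that every route lies within one shop.
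Then a randomized polynomial-time algorithm earns expected profit at least $(1-1/e-\epsilon)\OPT$.
\end{corollary}

\section{Hardness results}\label{sec_hardness}

We first show that the exponent in Theorem \ref{thm_ptas} has to depend on $\epsilon$.
The proof embeds the reduction of Kulik and Shachnai \cite{KS10} into a flowshop.

\begin{theorem}\label{thm_eptas}
The $(1,2)$-Flowshop-Packing problem has no EPTAS unless {\upshape FPT $=$ W[1]}, and no FPTAS unless {\upshape P $=$ NP}.
\end{theorem}

\begin{proof}
Given positive integers $s_1,\ldots,s_n,S$ and $k$, it is NP-hard, and W[1]-hard with parameter $k$,
to decide whether some $k$ of the $s_i$ sum to $S$ \cite{DF95}.
Let $U=1+S+\max_i s_i$, $A=kU+S$ and $B=kU-S$. The common due date is $A+B=2kU$.
For each $i$, create an ordinary job with workloads $(U+s_i,\,U-s_i)$ and profit $1$.
Add two special jobs with workloads $(0,A)$ and $(B,0)$, each of profit $3k$.

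Suppose that $k$ of the numbers sum to $S$.
Run the first operations of their jobs in $[0,A]$ and the second operations in $[A,A+B]$.
The special jobs fill the remaining machine time, and the profit is $7k$.

Conversely, at most $2k$ ordinary jobs fit on the first machine.
A schedule of profit at least $7k$ therefore contains both special jobs and at least $k$ ordinary jobs.
Any $k$ of these have load at most $A$ on the first machine and at most $B$ on the second, so their numbers sum to exactly $S$.
Since profits are integers, an approximation with $\epsilon=1/(8k)$ decides the instance.
\end{proof}

Next we show that each of the three bounds is needed in the model of Definition \ref{def_problem}.

\begin{theorem}\label{thm_bounds}
Unless {\upshape P $=$ NP}, Shop-Packing has no PTAS in any of the following cases:
\begin{enumerate}[label={\upshape(\alph*)},nosep]
\item $\mu=3$, $\nu=1$, and $M$ is part of the input;
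\item $M=3$, $\nu=1$, and $\mu$ is part of the input;
\item $M=2$, $\mu=6$, and $\nu$ is part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
Maximum 3-Dimensional Matching is APX-hard even if every element lies in at least one and at most three triples \cite{Kan91}.
If there are $N$ elements, a greedy choice shows that the optimum is at least $N/21$.

(a) Create one machine per element.
Each triple becomes a job with profit $1$ and window $[0,1]$, consisting of three unordered unit operations on the machines of its elements.
The feasible job sets are exactly the matchings.

(b) Minimizing the makespan of a job shop with three jobs and three machines is NP-hard \cite{SS95}.
With unit profits and a common due date, any ratio above $2/3$ decides whether all three jobs fit.

(c) Let the elements be $1,\ldots,N$ and let the time horizon be $[0,4N(N+1)]$.
For each element $x$, reserve a slot of length $N+x$ starting at $4Nx$ on machine 1,
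and a slot of length $2N+1-x$ starting at $4Nx+2N$ on machine 2.
The unreserved time consists of at most $2N+2$ maximal intervals, each of length at most $6N$.
For each of them, create a one-operation \emph{blocker} of profit $7$ whose window is this interval and which fills it exactly.
Each triple becomes a job of profit $1$ whose window is the whole horizon.
Its route is a chain: for each of its elements $x$ in increasing order,
an operation of length $N+x$ on machine 1 is followed by one of length $2N+1-x$ on machine 2.

All operations of triples are longer than $N$, so the interval of a missing blocker overlaps at most seven of them.
Hence any schedule can be changed, without loss of profit, into one that contains all blockers.
In such a schedule, the first operation for an element $x$ fits only into slots of index at least $x$,
and the second fits only into slots of index at most $x$.
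Their precedence forces both into the slots of $x$.
No slot can hold two operations, so the selected triples form a matching.
Conversely, every matching can be scheduled together with all blockers.
The blockers have total profit $O(N)$, so a PTAS would give a PTAS for the matching problem.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have shown that the profit of on-time jobs admits a PTAS in every shop with a fixed number of machines,
operations per job and distinct release dates, with no restriction on the due dates.
The proof needs no optimal sequencing rule such as Johnson's.
It deletes a small fraction of the profit to gain time at every scale,
and uses this time to obtain a container schedule of constant width.
The following questions remain open.
\begin{enumerate}
\item The exponent of our running time is exponential in $1/\epsilon^3$, so the scheme is of theoretical interest only.
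Theorem \ref{thm_eptas} rules out a constant exponent. Can the exponent be made polynomial in $1/\epsilon$?
\item Our flowshop schedules may order the jobs differently on different stages.
Is there a PTAS for permutation schedules with arbitrary due dates and any fixed number of stages?
\item Does the scheme extend to soft due dates, where the profit of a job is an arbitrary non-increasing function of its completion time?
\end{enumerate}

\end{document}
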